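# A Short Proof of Concentration and Consistency for the Total Variation Loss with Discrete Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knoblauch and Vomfell (2020) fit models for discrete outcomes by minimizing a plug-in estimate of the Total Variation Distance (TVD). Their main result is that the estimate concentrates exponentially and that its minimizer is strongly consistent, for discrete covariates and for kernel-smoothed continuous ones. We derive this from one identity, obtained by grouping observations into cells. The only probabilistic estimate is Hoeffding's bound for a binomial variable, and no theorem on density estimation is invoked. The conclusions hold uniformly in the parameter and require no gradient condition. We also show that one constant and one bandwidth condition in the original statements are incorrect, and prove the statements with both corrected.

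## 1 INTRODUCTION

A small fraction of corrupted counts or labels can ruin a likelihood fit, but it moves the data distribution only slightly in total variation. This makes the TVD a natural loss for discrete outcomes, provided it can be estimated. Knoblauch and Vomfell (2020), henceforth KV, propose a plug-in estimator. Their Propositions 2–4, which together form their main result, assert exponential concentration of this estimator and strong consistency of its minimizer.

Most of the difficulty lies in the $L^1$ error of a kernel estimate of an arbitrary density. KV condition on the labels and import a theorem of Devroye (1983), as presented in Devroye and Györfi (1985). For consistency, they add a stochastic equicontinuity argument. We know of two standard routes to the imported theorem. Devroye's proof approximates the kernel by indicators of rectangles and the rectangles by a grid, controls the boundary errors, and proves a multinomial inequality by Poissonization. The later textbook proof (Devroye, 1991; Devroye and Lugosi, 2001) uses the martingale inequality of McDiarmid (1989). It must then show separately that the expected error vanishes, by a variance calculation that needs approximation arguments for general kernels and densities. Berend and Kontorovich (2012) take the second route for discrete distributions.

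We keep Devroye's idea of reducing to a partition with $o(n)$ cells, and carry out the reduction with one exact identity. There are three contributions:

1. We obtain both concentration inequalities from a single finite-sample bound (Proposition 1). It needs no approximating kernel, boundary estimate, variance calculation, martingale or conditioning on labels.
2. We prove the inequalities simultaneously for all parameters (Propositions 2 and 3). Consistency then takes a few lines and needs fewer assumptions than in KV (Proposition 4).
3. We show that the original statements need two corrections. The sum $K_x+K_y$ of the alphabet sizes must become the product $K_xK_y$, and the condition $nh_n\to\infty$ must become $nh_n^d\to\infty$.

Section 2 fixes the setting, and Section 3 presents the two inequalities behind the argument. Section 4 states the results, numbered to match KV. Appendix A contains the complete proofs and Appendix B the counterexamples.

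## 2 LOSSES & ESTIMATORS

### 2.1 The population loss

Let $z_i=(x_i,y_i)$ be i.i.d. with law $P$ on $\mathcal X\times\mathcal Y$, where $|\mathcal Y|=K_y<\infty$. Write $P_n$ for the empirical measure of the first $n$ observations. We consider two cases.

- **Discrete covariates:** $|\mathcal X|=K_x<\infty$, and $dx$ is counting measure.
- **Continuous covariates:** $\mathcal X=\mathbb R^d$, $dx$ is Lebesgue measure, and $x_i$ has a density.

In both cases $P$ has a density $p(x,y)$, about which nothing more is assumed. For integrable $g$ and $g'$, set

$$
\|g\|=\int\sum_y|g(x,y)|\,dx,\qquad g^x(x)=\sum_y g(x,y),\qquad \mathrm{TVD}(g,g')=\tfrac12\|g-g'\|.
$$

This is the normalization in KV's proofs. Their Section 3 omits the factor $\frac12$; in that convention, replace $\varepsilon$ by $\varepsilon/2$ in our failure probabilities.

A model is a family $\{f_\theta(\cdot|x):\theta\in\Theta\}$ of probability mass functions, measurable in $x$. If it is specified only on a subset of $\mathbb R^d$, extend it in any measurable way. Define

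$$
\ell_\theta(g)=\mathrm{TVD}(g,\,f_\theta\, g^x),\qquad L(\theta)=\ell_\theta(p).
$$

In KV's notation, $L(\theta)=\mathrm{TVD}(p,p_\theta)$.

### 2.2 The plug-in estimator

Attach to each point $z=(x',y')$ a probability density $\kappa_z$, which we call its *bump*. For discrete covariates, $\kappa_z$ is the indicator of $z$. For continuous covariates,

$$
\kappa_z(x,y)=\mathbf 1\{y=y'\}\,h_n^{-d}\,K\!\left(\frac{x'-x}{h_n}\right),
$$

where $K$ is any probability density on $\mathbb R^d$ and $h_n>0$ is a deterministic bandwidth. Put

$$
\widehat p_n=\frac1n\sum_{i=1}^n\kappa_{z_i},\qquad L_n(\theta)=\ell_\theta(\widehat p_n).
$$

Then $L_n$ is the estimator in KV's Proposition 2 in the discrete case, and the one in their Proposition 3 in the continuous case. Some of their later statements mark the smoothing on only one argument of the TVD. We read both as smoothed, since otherwise the arguments are mutually singular and the loss is identically one.

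## 3 MOTIVATION

### 3.1 Why does one distance suffice?

The loss is Lipschitz in the density, with a constant that does not involve the model.

**Lemma 1.** *For all integrable $g,g'$ and all $\theta$, we have $|\ell_\theta(g)-\ell_\theta(g')|\le\|g-g'\|$. In particular,*

$$
\Delta_n:=\sup_{\theta\in\Theta}|L_n(\theta)-L(\theta)|\;\le\;J_n:=\|\widehat p_n-p\|.
$$

This use of the triangle inequality is already in KV, who apply it to one parameter at a time. Taking the supremum makes their equicontinuity argument unnecessary. All probability bounds below are proved for $J_n$, so measurability of $\Delta_n$ plays no role.

### 3.2 Why group the observations?

If all bumps belonging to a cell are nearly equal, it matters only how many observations fall into that cell. We therefore measure the width of a cell by its bumps:

$$
w(C)=\sup_{z,z'\in C}\|\kappa_z-\kappa_{z'}\|\le2 .
$$

**Proposition 1.** *Fix a partition of $\mathcal X\times\mathcal Y$ into $M$ nonempty measurable cells, and let*

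$$
b=\sum_C P(C)\,w(C)+\|\mathbb E\,\widehat p_n-p\|.
$$

*Then for all $t>0$,*

$$
\mathbb P(J_n\ge b+t)\le(2^M-2)\,e^{-nt^2/2}.
$$

*Proof sketch.* Let $\widehat a_C$ and $a_C$ be the sample and population averages of the bumps in $C$. Then

$$
\widehat p_n-\mathbb E\,\widehat p_n=\sum_C\big(P_n(C)-P(C)\big)\,\widehat a_C+\sum_CP(C)\,(\widehat a_C-a_C).\tag{1}
$$

The first sum is controlled by the cell counts, and the second by the widths. ∎

The widths in (1) are weighted by the true probabilities, so their contribution is bounded deterministically. In particular, the entire tail of $P$ can be one cell. The kernel enters the second sum only through $w$, and the labels merely multiply the number of cells.

The bound on the cell counts is the familiar union bound over subsets (see Beirlant et al., 2001; Weissman et al., 2003), which we reprove. For a single label, the resulting convergence of $J_n$ is also known from the work cited in Section 1. Our contribution is the shorter derivation through (1).

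## 4 A UNIFORM GUARANTEE?

Two choices of partition give the two concentration inequalities, and the remaining results follow from these.

### 4.1 Exponential concentration

**Proposition 2.** *For discrete covariates, any $n\ge1$ and any $\varepsilon>0$, we have $\Delta_n\le J_n<\varepsilon$ with probability at least*

$$
1-(2^{K_xK_y}-2)\,e^{-n\varepsilon^2/2}.
$$

*Proof sketch.* Make every point a cell, so that $b=0$. ∎

KV print the prefactor $2^{K_x+K_y+1}-4$. That statement is false even for a single $\theta$: the prefactor must grow exponentially in $K_xK_y$ (Appendix B.1). With the correct alphabet size, their argument gives $2^{K_xK_y+1}-4$, which is twice ours.

**Proposition 3.** *For continuous covariates, suppose that $h_n\to0$ and $nh_n^d\to\infty$. Fix $\varepsilon>0$ and $0<r<\frac12$. There is an $N$, not depending on the model, such that for each $n\ge N$ we have $\Delta_n\le J_n<\varepsilon$ with probability at least*

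$$
1-e^{-rn\varepsilon^2}.
$$

*Proof sketch.* Divide a large cube into cubes whose side is a small multiple of $h_n$, and split these by label. Put everything else into one cell. Then $b$ is small and $M=o(n)$. ∎

KV state the failure probability $\exp(-r\varepsilon^2\min_y n_y)$, where $n_y$ counts the observations with label $y$ and $r$ may depend on $K_y$. Our bound implies theirs because $\min_y n_y\le n$, and our $r$ is universal.

The bandwidth condition agrees with theirs for $d=1$ and cannot be weakened in any dimension (Appendix B.2). The threshold $N$ depends on $\varepsilon$, as it does in the theorem KV invoke, and this too is unavoidable (Appendix B.3).

### 4.2 Almost sure convergence

Both failure probabilities are summable in $n$.

**Corollary 1.** *In the setting of Proposition 2 or 3, $\Delta_n\le J_n\to0$ almost surely.*

### 4.3 Robustness

Lemma 1 also bounds the effect of contamination on the estimated loss.

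**Corollary 2.** *In the setting of Proposition 2 or 3, let $p=(1-\alpha)g+\alpha q$ for densities $g,q$ and $\alpha\in(0,1)$. For any $\eta>0$, almost surely for all large $n$,*

$$
\sup_{\theta\in\Theta}\big|L_n(\theta)-\mathrm{TVD}(g,f_\theta\,g^x)\big|\le2\alpha+\eta .
$$

KV's contamination model is the case in which the clean density $g$ follows the model.

### 4.4 Consistency

Let $\Theta$ be a metric space.

**Assumption 1.** *The loss $L$ has a unique minimizer $\theta^\ast$. For some $\rho>0$, the set $\{\theta:L(\theta)<L(\theta^\ast)+\rho\}$ lies in a compact set $B$ on which $L$ is continuous.*

This is implied by KV's Assumption 1. They also require continuity of $L_n$, a bound on its gradients and uniqueness of its minimizer. None of these three conditions is needed.

**Proposition 4.** *In the setting of Proposition 2 or 3, suppose Assumption 1 holds. If $L_n(\theta_n)-\inf_\theta L_n(\theta)\to0$ almost surely, then $\theta_n\to\theta^\ast$ almost surely. In particular, this applies to any sequence of minimizers.*

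*Proof sketch.* Corollary 1 gives $L(\theta_n)\to L(\theta^\ast)$, and compactness turns this into convergence of $\theta_n$. ∎

This last step is the standard argument for minimum contrast estimators (e.g. van der Vaart, 1998, Section 5.2).

## 5 CONCLUSION

The guarantees for the plug-in TVD loss reduce to counting observations in the cells of a finite partition. Singletons serve for discrete covariates, and $o(n)$ cells serve for continuous ones. Because the resulting bound does not involve the model, it also yields robustness and consistency.

## A Proofs

We use two textbook facts.

- **Binomial tail** (Hoeffding, 1963). If $S\sim\mathrm{Binomial}(n,\pi)$ and $s>0$, then $\mathbb P(S/n-\pi\ge s)\le e^{-2ns^2}$.
- **Continuity of translation** (Folland, 1999, Proposition 8.5). If $g\in L^1(\mathbb R^d)$, then $\omega_g(v):=\int|g(x+v)-g(x)|\,dx\to0$ as $v\to0$.

### A.1 Lemma 1

*Proof.* Let $u=g-g'$. By the triangle inequality and $\sum_yf_\theta(y|x)=1$,

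$$
2\,|\ell_\theta(g)-\ell_\theta(g')|\le\|u-f_\theta\,u^x\|\le\|u\|+\int|u^x(x)|\,dx\le2\|u\|.\qquad∎
$$

### A.2 Proposition 1

*Proof.* Let $\widehat a_C$ and $a_C$ be the averages of $\kappa_z$ under $P_n(dz\,|\,C)$ and $P(dz\,|\,C)$. If $C$ has mass zero under either measure, use any one bump from $C$ as that average.

Both averages are probability densities. Their difference is an average of functions $\kappa_z-\kappa_{z'}$ with $z,z'\in C$, so $\|\widehat a_C-a_C\|\le w(C)$. Identity (1) holds because

$$
\widehat p_n=\sum_CP_n(C)\,\widehat a_C,\qquad \mathbb E\,\widehat p_n=\sum_CP(C)\,a_C .
$$

Taking norms in (1) and adding $\|\mathbb E\,\widehat p_n-p\|$ gives

$$
J_n\le b+\sum_C|P_n(C)-P(C)|=b+2\max_A\big(P_n(A)-P(A)\big),
$$

where $A$ ranges over unions of cells. The equality holds because the differences $P_n(C)-P(C)$ sum to zero.

Hence $J_n\ge b+t$ forces $P_n(A)-P(A)\ge t/2$ for one of the $2^M-2$ unions other than the empty set and the whole space. By the binomial tail bound, each of these events has probability at most $e^{-nt^2/2}$. ∎

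### A.3 Proposition 2

*Proof.* Use the $K_xK_y$ singletons as cells. They have width zero and $\mathbb E\,\widehat p_n=p$, so $b=0$. Apply Proposition 1 with $t=\varepsilon$, and then Lemma 1. ∎

### A.4 Proposition 3

*Proof.* Write $h=h_n$, and choose $\gamma\in(0,\varepsilon/4)$ with $(\varepsilon-4\gamma)^2/2>r\varepsilon^2$. Fix a cube $Q$ with $\mathbb P(x_1\notin Q)\le\gamma$. Fix $s>0$ such that $\omega_K(v)\le\gamma$ whenever $|v|_\infty\le s$.

Divide $Q$ into $O(h^{-d})$ subcubes $R$ of side at most $sh$. As cells, take the sets $R\times\{y\}$ and the single set $Q^c\times\mathcal Y$. Their number is $M=o(n)$, because $nh^d\to\infty$.

A change of variables gives

$$
\|\kappa_{(x',y)}-\kappa_{(x'',y)}\|=\omega_K\big((x''-x')/h\big),
$$

so each cell $R\times\{y\}$ has width at most $\gamma$. The remaining cell has probability at most $\gamma$ and width at most $2$. Thus $\sum_CP(C)w(C)\le3\gamma$.

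The same change of variables gives $\mathbb E\,\widehat p_n(x,y)=\int K(u)\,p(x+hu,y)\,du$. Therefore

$$
\|\mathbb E\,\widehat p_n-p\|\le\int K(u)\sum_y\omega_{p(\cdot,y)}(hu)\,du\longrightarrow0
$$

by dominated convergence, since the integrand is at most $2K(u)$.

So $b\le4\gamma$ for large $n$. Proposition 1 with $t=\varepsilon-4\gamma$ now yields, for all large $n$,

$$
\mathbb P(J_n\ge\varepsilon)\le2^{o(n)}\,e^{-n(\varepsilon-4\gamma)^2/2}\le e^{-rn\varepsilon^2}.
$$

None of these choices involved the model, and $\Delta_n\le J_n$ by Lemma 1. ∎

*Remark.* The proof also covers signed kernels with $\int K=1$ and $\Lambda=\int|K|<\infty$. In that case $\|\widehat a_C\|\le\Lambda$ and $w(C)\le2\Lambda$, so Proposition 1 holds with $b+\Lambda t$ in place of $b+t$. Using $|K|$ in the bias bound gives Proposition 3 for any $r<1/(2\Lambda^2)$.

### A.5 Corollaries 1 and 2

*Proof.* By Proposition 2 or 3, $\sum_n\mathbb P(J_n\ge1/k)<\infty$ for every integer $k\ge1$. The Borel–Cantelli lemma gives $J_n\to0$ almost surely, which is Corollary 1.

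By Lemma 1, the supremum in Corollary 2 is at most

$$
\|\widehat p_n-g\|\le J_n+\alpha\|q-g\|\le J_n+2\alpha .\qquad∎
$$

### A.6 Proposition 4

*Proof.* By Corollary 1, almost surely,

$$
L(\theta^\ast)\le L(\theta_n)\le L_n(\theta_n)+\Delta_n\le L_n(\theta^\ast)+\Delta_n+o(1)\le L(\theta^\ast)+2\Delta_n+o(1)\to L(\theta^\ast).
$$

Thus $\theta_n$ eventually lies in the compact set $B$. By continuity of $L$ on $B$, every limit point minimizes $L$ and so equals $\theta^\ast$. Hence $\theta_n\to\theta^\ast$. ∎

## B Counterexamples

These examples justify the differences from KV's printed statements. They are not used in Appendix A.

### B.1 The prefactor

Let $K_y\ge4$, and suppose $n=K_xK_y/4$ is an integer. Take $p$ uniform and a model with the single element $f(y|x)=1/K_y$, so that $L=0$.

If $N_x$ observations have covariate $x$, then at least $K_y-N_x$ labels are unseen at $x$. Counting the mass that $f\,\widehat p_n^{\,x}$ gives to unseen pairs shows that

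$$
L_n\ge\sum_x\frac{N_x}{n}\Big(1-\frac{N_x}{K_y}\Big).
$$

Since $\mathbb E\sum_xN_x^2=n+n(n-1)/K_x$,

$$
\mathbb E L_n\ge1-\frac1{K_y}-\frac{n-1}{K_xK_y}\ge\frac12 .
$$

As $L_n\le1$, it follows that $\mathbb P(L_n\ge\frac14)\ge\frac13$. Any valid failure probability of the form $D(K_x,K_y)\,e^{-n\varepsilon^2/2}$ therefore has

$$
D(K_x,K_y)\ge\tfrac13\,e^{K_xK_y/128}.
$$

For $K_x=K_y=200$, the printed bound would give this event a probability below $2^{401}e^{-312.5}<e^{-34}$.

### B.2 The bandwidth

Let $x_i$ be uniform on $[0,1]^d$, and let $y_i$ be Bernoulli$(3/4)$ independently of $x_i$. Take $f_\theta=\mathrm{Bernoulli}(\theta)$ with $\Theta=[0,1]$, and let $K$ be uniform on $[-\frac12,\frac12]^d$. Then $L(\theta)=|\theta-\frac34|$.

Call observation $i$ *isolated* if $|x_i-x_j|_\infty>h_n$ for all other $j\le n$. The cube supporting its bump then meets no other such cube, and contributes $(1-f_\theta(y_i))/n$ to $L_n(\theta)$. For $h_n\le\frac12$, this gives

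$$
\mathbb E L_n(\tfrac34)\ge\tfrac14\big(1-(2h_n)^d\big)^{n-1}.
$$

If $h_n\to0$ but $nh_n^d\not\to\infty$, the right side stays away from zero along a subsequence. Since $L_n\le1$, the estimate $L_n(\frac34)$ does not converge in probability to $L(\frac34)=0$.

Consistency can fail as well. Take $d=4$ and $h_n=n^{-4/5}$, so that $nh_n\to\infty$. The probability that some observation is not isolated is at most $\binom n2(2h_n)^4\le8n^{-6/5}$, which is summable. Almost surely for large $n$, therefore,

$$
L_n(\theta)=\bar y_n(1-\theta)+(1-\bar y_n)\,\theta,
$$

where the sample mean $\bar y_n$ exceeds $\frac12$. The unique minimizer is $\theta_n=1$, whereas $\theta^\ast=\frac34$. KV's Assumption 1 holds here: their set $B_1$ is $[0,1]$, both losses are continuous, and the slope of $L_n$ is bounded by one.

### B.3 The threshold

Let $x_i$ be uniform on $[-1,1]$ and $y_i=\mathbf 1\{x_i>0\}$. Take this labelling rule as the model, so that $L=0$. Let $K$ be uniform on $[-\frac12,\frac12]$ and $h_n=n^{-1/5}$.

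Here $L_n$ is the mass that smoothing carries across the origin, so

$$
\mathbb E L_n=\frac{h_n}{2}\int|u|K(u)\,du=\frac{n^{-1/5}}8 .
$$

Suppose that for some $c>0$, the bound $\mathbb P(L_n\ge\varepsilon)\le e^{-cn\varepsilon^2}$ held for all $\varepsilon>0$ and all $n$ beyond a fixed threshold. Integrating over $\varepsilon$ would give $\mathbb E L_n=O(n^{-1/2})$, a contradiction.
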